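# RE-SOLVING A CONVEX ROBUST MODEL WITH SEPARABLE RECOURSE AND ONE BUDGET OF UNCERTAINTY IS WORTH AT MOST ONE UNIT OF BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux suggested that his two-stage robust model, re-solved in a rolling horizon, could closely approximate optimal multistage strategies. We ask how much worst-case cost the re-solving itself can save. Suppose that the problem is convex, that the recourse cost is separable over time, and that at most $\Gamma$ periods deviate from their nominal data. Let $V(\Gamma)$ be the two-stage optimum. We prove that every policy which re-solves the model exactly, at dates chosen in any way, has worst-case cost between $V(\Gamma-1)$ and $V(\Gamma)$. The unit cannot be replaced by a smaller constant. An optimal strategy can be worth $\sqrt\Gamma/4$ units, so re-solving may recover a vanishing fraction of the value of adaptivity. For power production with ramping constraints, the bound extends to disjoint or nested budgets. It fails with one binary variable, and for general convex problems with two budgets.

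**Keywords.** Robust optimization, rolling horizon, budget of uncertainty, submodularity.

**Mathematics Subject Classification.** 90C47, 90C25, 90C39.

## 1. INTRODUCTION

This paper concerns multiperiod robust problems with the following two features:

- (i) In each period a decision is taken and an uncertain parameter is then observed. The decisions of different periods may be linked by arbitrary convex constraints.
- (ii) Each parameter affects only the recourse cost of its own period.

Minoux [13] showed that the two-stage version, in which all decisions are fixed in advance, can be solved efficiently when the scenarios are the paths of a sequential graph. He calls such uncertainty sets *state-space representable*. In the multistage version, decisions may react to past observations, and computation becomes impractical when the dynamics are complex.

On 21 power production instances, the two optimal values differed by at most 0.28%, and the first decisions usually almost coincided. This led Minoux to propose the two-stage model as the basis of a rolling horizon approximation to optimal strategies ([13], Sect. 4.2, observation d).

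*How much of the gap between the two-stage plan and the optimal strategy does re-solving close?* We answer this for the basic state-space representable set, in which at most $\Gamma$ periods deviate from their nominal value. Let $V(\Gamma)$ be the two-stage optimum and $W(R)$ the worst-case cost of a policy $R$ based on exact re-solving. For every convex instance,

$$V(\Gamma-1)\le W(R)\le V(\Gamma). \tag{1.1}$$

This holds whatever the horizon, the dimension, the re-solving dates and the tie-breaking rule. Thus, up to the value of one unit of budget, a rolling horizon is near-optimal in the worst case only if the initial plan already is. An optimal strategy, in contrast, can cost as little as $V(\Gamma-\sqrt\Gamma/4)$.

Section 2 reviews related results. Section 3 proves (1.1), extends it to several budgets under a submodularity condition, and examines the assumptions. Section 4 treats the power production problem, proves sharpness, and makes the comparison with optimal strategies.

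## 2. KNOWN RESULTS ON STATIC PLANS AND RE-SOLVING

### 2.1. STATIC VERSUS ADJUSTABLE SOLUTIONS

Static solutions are optimal for linear problems with compact constraint-wise uncertainty [1]. For coupled uncertainty, their loss has been bounded through the geometry of the uncertainty set [3, 4]. These results compare the two extreme models. They do not locate a rolling horizon between them.

### 2.2. ROLLING HORIZON IN ROBUST OPTIMIZATION

The upper bound in (1.1) is the classical fact that open-loop feedback control is no worse than open-loop control [2]. It is also well known that open-loop min-max control can be conservative [14]. Gorissen, Yanıkoğlu and den Hertog [8] compare re-solved static and adjustable models on examples, and Hönen, Hurink and Zwart [9] study the choice of re-solving dates in energy management. We know of no earlier bound of the form (1.1), which limits the benefit of re-solving on every instance of a class.

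### 2.3. STOCHASTIC RE-SOLVING AND SEQUENTIAL PREDICTION

In stochastic revenue management, suitable re-solving schemes come within a constant of the optimal policy, independently of the horizon [6, 11]. Our result shows the opposite behavior for the worst-case criterion: re-solving stays close to the static value.

We borrow the dualization of a budget from Bertsimas and Sim [5], and lattice arguments from Topkis [15]. The rounding step in Proposition 3.3 resembles systematic sampling [12]. The strategy in Proposition 4.3 is an instance of Cover's equalizing predictor [7]. The example in the Appendix is inspired by the logarithmic regret of "follow the leader" on curved sets [10].

## 3. A BOUND ON THE VALUE OF RE-SOLVING

### 3.1. PROBLEM FORMULATION

A *plan* is a sequence of decision vectors $x=(x_1,\dots,x_T)$ in a nonempty compact convex set $X$. After $x_t$ is executed, a deviation $d_t$ is observed. It belongs to a finite set $D_t$ containing $0$. The total cost is

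$$C(x,d)=f(x)+\sum_{t=1}^T\psi_t(x,d_t).$$

The functions $f$ and $\psi_t(\cdot,d_t)$ are continuous and convex on $X$, and $\psi_t$ depends on $x$ only through $x_1,\dots,x_t$.

Let $S_1,\dots,S_L$ be distinct nonempty sets of periods covering $\{1,\dots,T\}$, any two of which are disjoint or nested. Given integer budgets $\Gamma=(\Gamma_1,\dots,\Gamma_L)$, the uncertainty set is

$$\mathcal B(\Gamma)=\big\{d:\ |\{t\in S_j:d_t\ne0\}|\le\Gamma_j\ \text{ for all } j\big\}.$$

It is represented by the graph whose nodes record the current deviation and the unused budgets. The main case is $L=1$. The two-stage optimum is

$$V(\Gamma)=\min_{x\in X}\ \max_{d\in\mathcal B(\Gamma)}C(x,d).$$

After period $t$, let $X_t$ be the set of plans that agree with the executed decisions, and let $k_j$ be the unused part of $\Gamma_j$. The *residual problem* is the same min-max problem, restricted to $X_t$ and to the scenarios that extend $d_1,\dots,d_t$.

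A *re-planning policy* $R$ starts with an optimal two-stage plan and always executes the next decision of its current plan. After each period, it either keeps that plan or replaces it by an optimal solution of the residual problem. These choices may depend on the whole history, so event-triggered re-solving is included. The *rolling horizon* re-solves after every period. We write $W(R)$ for the largest cost incurred by $R$ over $\mathcal B(\Gamma)$.

### 3.2. PRICES OF DEVIATIONS

Put

$$a_t(x)=\psi_t(x,0),\qquad b_t(x)=\max_{d\in D_t}\psi_t(x,d),\qquad u_t=b_t-a_t\ge0.$$

We call $u_t$ the *exposure* of period $t$. Let $S_{j(t)}$ be the smallest set containing $t$.

With multipliers $\theta\in\mathbb R_+^L$ we associate the *prices* $\pi_j=\sum_{l:\,S_l\supseteq S_j}\theta_l$. This is a linear bijection onto the cone

$$\Pi=\{\pi\ge0:\ \pi_j\ge\pi_l\text{ whenever }S_j\subseteq S_l\},$$

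which is closed under the componentwise maximum $\vee$ and minimum $\wedge$. Given the history up to period $t$, define

$$P_t(x,\pi)=\sum_jk_j\theta_j+f(x)+\sum_{s\le t}\psi_s(x,d_s)+\sum_{s>t}\max\{a_s(x),\,b_s(x)-\pi_{j(s)}\},$$

$$G_t(\pi)=\min_{x\in X_t}P_t(x,\pi).$$

We first collect two standard facts.

**Proposition 3.1.**

- (i) *$G_t$ is convex and continuous on $\Pi$, and its minimum is the value of the residual problem. If $x$ solves that problem, then $P_t(x,\pi^*)=G_t(\pi^*)$ for some minimizer $\pi^*$ of $G_t$.*
- (ii) *The final cost of a re-planning policy never exceeds the value of a residual problem that it has solved. In particular, $W(R)\le V(\Gamma)$.*

*Proof.* For fixed $x$, a worst continuation maximizes $\sum_{s>t}u_s(x)z_s$ over binary $z$, subject to the remaining budgets. The incidence matrix of a family of disjoint or nested sets is totally unimodular. By linear programming duality, the worst-case cost of $x$ is therefore $\min_\pi P_t(x,\pi)$, and this minimum is attained. Moreover, $P_t$ is jointly convex, and Lipschitz in $\pi$ uniformly in $x$. This gives (i).

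For (ii), consider the worst-case cost of the current plan over the scenarios still possible. It increases neither when a deviation is observed nor when the problem is re-solved. □

As in [5], we extend $V$ to real budgets $s\ge0$ by minimizing $G_0$ with $k=s$. The function $V$ is concave, being a minimum of affine functions of $s$.

We shall use the following submodularity condition.

> **(S)** For every history and all $\pi,\pi'\in\Pi$: $\ G_t(\pi\vee\pi')+G_t(\pi\wedge\pi')\le G_t(\pi)+G_t(\pi')$.

*Condition (S) always holds when $L=1$.* If all $k_j\ge1$, then $G_t$ tends to infinity with $\|\pi\|$. Under (S), its minimizers then form a compact lattice, so there is a largest minimizer.

### 3.3. CONSTRUCTION OF AN EXPENSIVE SCENARIO

Assume (S). We build a scenario period by period, saving budget when there is a choice. The aim is to keep the prices below a ceiling that never rises, and to charge every gain of the policy to a fall of this ceiling.

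Write $\mathbf 1$ for the all-ones vector. A *certificate of level $\Lambda$*, for a history of length $t$ and a current plan $x$, is a triple $(\pi^*,\lambda,\bar\pi)\in\Pi\times[0,1]^L\times\mathbb R^L$ with the following properties, where $H(\pi)=G_t(\pi)-\lambda\cdot\pi$.

- **(C1)** $\pi^*$ minimizes $H$ on $\Pi$, and $P_t(x,\pi^*)=G_t(\pi^*)$.
- **(C2)** $\bar\pi_j=\pi^*_j$ whenever $\lambda_j>0$. Every minimizer $\pi$ of $H$ with $\pi\ge\pi^*$ and $\lambda\cdot(\pi-\pi^*)=0$ satisfies $\pi\le\bar\pi$.
- **(C3)** $H(\pi^*)-(\mathbf 1-\lambda)\cdot\bar\pi\ge\Lambda$.

Here $\bar\pi$ is the ceiling, and $\lambda$ is the fractional budget saved since the last solve. Note that (C2) implies $\pi^*\le\bar\pi$.

The next result shows that certificates survive re-solving.

**Proposition 3.2.** *If a certificate of level $\Lambda$ exists, then all $k_j\ge1$, and the largest minimizer $\hat\pi$ of $G_t$ satisfies*

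$$G_t(\hat\pi)-\mathbf 1\cdot\hat\pi\ge\Lambda. \tag{3.1}$$

*Conversely, if all $k_j\ge1$ and (3.1) holds, then every optimal solution of the residual problem has a certificate of level $\Lambda$.*

*Proof.* We first show that

$$\pi\in\Pi,\quad\pi\ge\pi^*,\quad G_t(\pi)\le G_t(\pi^*)\quad\Longrightarrow\quad\pi\le\bar\pi. \tag{3.2}$$

Such a point satisfies $H(\pi)\le H(\pi^*)-\lambda\cdot(\pi-\pi^*)$. By (C1), it minimizes $H$ and $\lambda\cdot(\pi-\pi^*)=0$. Hence (C2) applies.

Suppose that $k_j=0$. Starting from $\pi^*$, we could increase $\theta_j$ indefinitely without increasing $G_t$, contrary to (3.2). So all $k_j\ge1$, and $\hat\pi$ exists.

By (S) and the minimality of $\hat\pi$, we have $G_t(\hat\pi\vee\pi^*)\le G_t(\pi^*)$. Thus (3.2) gives $\hat\pi\le\bar\pi$, and

$$G_t(\hat\pi)-\mathbf 1\cdot\hat\pi=H(\hat\pi)-(\mathbf 1-\lambda)\cdot\hat\pi\ge H(\pi^*)-(\mathbf 1-\lambda)\cdot\bar\pi\ge\Lambda.$$

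For the converse, take $\lambda=0$, $\bar\pi=\hat\pi$, and $\pi^*$ as in Proposition 3.1(i). □

Certificates also survive the execution of a decision, provided that the deviation is well chosen.

**Proposition 3.3.** *Suppose that the current plan $x$ has a certificate of level $\Lambda$ after period $t-1$, and that $x_t$ is executed. Then there is an admissible deviation $d_t$ after which $x$ again has a certificate of level $\Lambda$.*

*Proof.* Let $(\pi^*,\lambda,\bar\pi)$ be the certificate and $H$ its associated function. Put $i=j(t)$, $u=u_t(x)$ and $h=H(\pi^*)$.

*Step 1: the two options.* Option $e=0$ is $d_t=0$. Option $e=1$ incurs the cost $b_t(x)$ and uses one unit of each budget containing $t$. If $u>0$, it is realized by a nonzero deviation, which is admissible by Proposition 3.2. If $u=0$, it is only formal and will not be selected.

Let $G^e$ and $P^e$ be the functions $G_t$ and $P_t(x,\cdot)$ under option $e$. Then

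$$G^0(\pi)-G^1(\pi)=P^0(\pi)-P^1(\pi)=\pi_i-u. \tag{3.3}$$

We have $\max\{P^0,P^1\}=P_{t-1}(x,\cdot)$. The function $\max\{G^0,G^1\}$ is the minimum of $P_{t-1}$ over $X_t$, and $x\in X_t\subseteq X_{t-1}$. Hence

$$G_{t-1}\le\max\{G^0,G^1\}\le\max\{P^0,P^1\},$$

with equalities at $\pi^*$ by (C1). By (3.3), it follows that

$$P^e(\pi^*)=G^e(\pi^*)\qquad(e=0,1). \tag{3.4}$$

*Step 2: a fractional option.* Put $H^e(\pi)=G^e(\pi)-\lambda\cdot\pi$ and $\tilde H=\max\{H^0,H^1\}$. By Step 1, $\tilde H\ge H\ge h$ and $\tilde H(\pi^*)=h$.

The convex set $\{(H^0(\pi),H^1(\pi)):\pi\in\Pi\}+\mathbb R^2_+$ therefore misses the open quadrant below $(h,h)$. Separating the two sets gives $\mu\in[0,1]$ such that

$$H^\mu:=(1-\mu)H^0+\mu H^1\ge h\ \text{ on }\Pi,\qquad H^\mu(\pi^*)=h.$$

If $u=0$, then $\tilde H=H^0$, and we take $\mu=0$. Since $H^\mu(\pi^*)=\tilde H(\pi^*)$, equation (3.3) yields

$$\mu=0\ \text{ if }u<\pi_i^*,\qquad\mu=1\ \text{ if }u>\pi_i^*,\qquad H^\mu(\pi)=\tilde H(\pi)\ \text{ if }\pi_i=\pi_i^*. \tag{3.5}$$

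*Step 3: rounding.* Choose $e$ as follows:

- if $\lambda_i=0$, take $e=1$ exactly when $u>\bar\pi_i$;
- if $\lambda_i>0$, take $e=1$ exactly when $\lambda_i+\mu>1$.

In both cases $e=1$ implies $u>0$. Define $\lambda'$ by $\lambda'_i=\lambda_i+\mu-e$, leaving the other coordinates unchanged.

In the first case, $e=1$ forces $\mu=1$ by (3.5), so $\lambda'_i\in[0,1]$. In the second case, $\lambda'_i\in(0,1]$. In particular, the support of $\lambda'$ contains that of $\lambda$.

Let $\bar\pi'$ equal $\bar\pi$, except that $\bar\pi'_i=\pi_i^*$ if $\lambda'_i>0$. Then $\bar\pi'\le\bar\pi$. We claim that $(\pi^*,\lambda',\bar\pi')$ is a certificate. By (3.3), its associated function is

$$H'(\pi)=G^e(\pi)-\lambda'\cdot\pi=H^\mu(\pi)-(\mu-e)u. \tag{3.6}$$

Together with (3.4), this proves (C1).

*Step 4: verification of (C2).* The first assertion holds by construction. Let $\pi\ge\pi^*$ minimize $H'$, with $\lambda'\cdot(\pi-\pi^*)=0$. Then $H^\mu(\pi)=h$.

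It suffices to prove that $H^\mu(\pi)=\tilde H(\pi)$. Indeed, $\pi$ then minimizes $H$, so the old (C2) gives $\pi\le\bar\pi$, and hence $\pi\le\bar\pi'$. There are three cases.

- If $\lambda'_i>0$, then $\pi_i=\pi_i^*$, and (3.5) applies.
- If $\lambda'_i=0$ and $e=0$, then $\mu=0$, so $u\le\pi_i^*\le\pi_i$. Hence $\tilde H(\pi)=H^0(\pi)=H^\mu(\pi)$.
- If $\lambda'_i=0$ and $e=1$, then $\mu=1$ and $u>\bar\pi_i\ge\pi_i^*$. The required equality holds when $\pi_i\le u$. If $\pi_i>u$, the segment from $\pi^*$ to $\pi$ contains a point $\pi'$ with $\pi'_i=u$. By convexity, $\pi'$ satisfies the same hypotheses as $\pi$. The required equality holds at $\pi'$, so $u=\pi'_i\le\bar\pi_i$, a contradiction.

*Step 5: verification of (C3).* By (3.6) and $\bar\pi'\le\bar\pi$,

$$H'(\pi^*)-(\mathbf 1-\lambda')\cdot\bar\pi'\ \ge\ h-(\mathbf 1-\lambda)\cdot\bar\pi+(\mu-e)(\bar\pi_i-u).$$

It remains to check that the last term is nonnegative when $\mu\ne e$. If $\lambda_i=0$, then $e=0$ and $u\le\bar\pi_i$, as required. If $\lambda_i>0$, the rounding rule implies $0<\mu<1$. Then $u=\pi_i^*=\bar\pi_i$ by (3.5) and (C2), so the term vanishes. □

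Let $n_j$ be the number of sets $S_l$ contained in $S_j$, including $S_j$ itself. For disjoint budgets, $n=\mathbf 1$.

**Theorem 3.4.** *In the model of Section 3.1, assume (S) and $\Gamma\ge n$. Let $\hat\pi$ be the largest minimizer of $G_0$. Every re-planning policy $R$ satisfies*

$$V(\Gamma-n)\ \le\ V(\Gamma)-\mathbf 1\cdot\hat\pi\ \le\ W(R)\ \le\ V(\Gamma).$$

*In particular, for a single budget $\Gamma\ge1$, inequality (1.1) holds without further assumptions, and*

$$V(\Gamma)-W(R)\le\frac{V(\Gamma)-V(0)}{\Gamma}. \tag{3.7}$$

*Proof.* Put $\Lambda=V(\Gamma)-\mathbf 1\cdot\hat\pi$. By Proposition 3.2, the initial plan has a certificate of level $\Lambda$. Choose each deviation by Proposition 3.3. Whenever the policy re-solves, the two parts of Proposition 3.2 give a certificate for the new plan.

After period $T$, the minimum of $G_T$ is the cost actually incurred. By (3.1), this cost is at least $\Lambda$.

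Let $\hat\theta$ correspond to $\hat\pi$. Since $\mathbf 1\cdot\hat\pi=\sum_jn_j\hat\theta_j$, the number $\Lambda$ is the value at $\hat\pi$ of the function $G_0$ for the budgets $\Gamma-n$. Hence $\Lambda\ge V(\Gamma-n)$. The upper bound is Proposition 3.1(ii), and (3.7) follows from the concavity of $V$. □

Thus, with one budget, re-solving removes at most a fraction $1/\Gamma$ of the price of robustness. The scenario constructed even leaves a unit of every budget unused.

Inequality (1.1) also holds for the continuous set $\{d\in[-1,1]^T:\sum_t|d_t|\le\Gamma\}$, when $\Gamma$ is a positive integer and each $\psi_t$ is also convex in $d_t$. Indeed, along histories with entries in $\{-1,0,1\}$, its residual problems coincide with the discrete ones.

### 3.4. THE ROLE OF THE ASSUMPTIONS

Some restriction on the graph is needed. Take $X=[0,1]^T$, the cost $\sum_t|x_t-d_t|$, and only the two scenarios $(0,\dots,0)$ and $(1,\dots,1)$. The two-stage optimum is $T/2$, whereas the rolling horizon pays at most $1$.

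Convexity and condition (S) cannot be dropped either.

**Proposition 3.5.**

- (i) *With one budget $\Gamma$ divisible by $4$ and one binary variable, the rolling horizon can satisfy $W(R)\le V(3\Gamma/4)$, with $V$ strictly increasing on $\{0,\dots,\Gamma\}$.*
- (ii) *There are convex instances with two disjoint budgets, both of order $T$, on which the rolling horizon satisfies $W(R)<V(\Gamma_1-m,\Gamma_2-m)$ for an integer $m$ of order $\log T$.*

*Proof.* For (i), let $T=2\Gamma$ and $D_t=\{0,1\}$. The only decision is $w\in\{0,1\}$, taken in period $\Gamma+1$. The cost is

$$\sum_{t\le\Gamma}d_t+\Gamma w+2(1-w)\sum_{t>\Gamma}d_t.$$

Then $V(s)=\min\{2s,\Gamma+s\}=2s$ for $s\le\Gamma$. If $j$ deviations occur in the first half, the rolling horizon pays at most $j+\min\{\Gamma,2(\Gamma-j)\}\le3\Gamma/2$.

Part (ii) is proved in the Appendix. □

## 4. APPLICATION TO MULTIPERIOD POWER PRODUCTION

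### 4.1. PROBLEM DESCRIPTION

In the model of [13], $x_t$ is a scalar production level. The set $X$ is defined by capacity and ramping constraints:

$$0\le x_t\le P_t^{\max},\qquad-\delta_t^-\le x_t-x_{t-1}\le\delta_t^+.$$

The production cost is $f(x)=\sum_t\gamma_t(x_t)$, with each $\gamma_t$ convex and polyhedral. The load is $\ell_t+d_t$. Shortages are bought at price $\alpha_t$ and surpluses are sold at price $\beta_t$, where $\alpha_t>\beta_t\ge0$. Hence

$$\psi_t(x,d_t)=h_t(\ell_t+d_t-x_t),\qquad h_t(y)=\max\{\alpha_ty,\ \beta_ty\}.$$

**Proposition 4.1.** *This model satisfies (S) for every family of disjoint or nested budgets. In particular, for disjoint budgets $\Gamma_j\ge1$, every re-planning policy satisfies $W(R)\ge V(\Gamma_1-1,\dots,\Gamma_L-1)$.*

*Proof.* Since $h_s$ is nondecreasing,

$$u_s=h_s(\ell_s+\max D_s-x_s)-h_s(\ell_s-x_s).$$

Since $h_s$ is convex, $u_s$ is a nondecreasing function of $y_s=-x_s$. A convex function of a difference is submodular, so $\max\{0,u_s-\pi_{j(s)}\}$ is submodular in $(y_s,\pi_{j(s)})$.

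Every other term of $P_t$ is linear or depends on one coordinate. Thus $P_t$ is submodular in $(y,\pi)$. The set $-X_t$ is defined by bounds on coordinates and on their differences, so it is a lattice.

Now follow Topkis [15]. Let $y$ and $y'$ attain $G_t(\pi)$ and $G_t(\pi')$. Using $y\vee y'$ at $\pi\vee\pi'$ and $y\wedge y'$ at $\pi\wedge\pi'$ gives (S). □

### 4.2. SHARPNESS AND COMPARISON WITH OPTIMAL STRATEGIES

Both examples below have one budget, $D_t=\{0,1\}$, $\ell_t=\beta_t=0$, and redundant ramping constraints.

**Proposition 4.2.** *For every integer $\Gamma\ge1$ and every $\varepsilon\in(0,1)$, there is an instance on which the rolling horizon has $W(R)=V(\Gamma-1+\varepsilon)$, with $V$ strictly increasing on $[\Gamma-1,\Gamma]$.*

*Proof.* Let $M=1/\varepsilon$ and $T=\Gamma+1$. Production is possible only in the last period, with capacity $1$ and unit cost $1$. Set $\alpha_\Gamma=1$, and $\alpha_t=M$ for all other $t$. For $0\le s\le1$,

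$$\begin{aligned}V(\Gamma-1+s)&=(\Gamma-1)M+\min_{0\le x\le1}\big[x+s\max\{1,M(1-x)\}\big]\\&=(\Gamma-1)M+\min\{sM,\ 1-\varepsilon+s\}.\end{aligned}$$

The rolling horizon produces $1$ in the last period if some budget remains, and $0$ otherwise. In either case, its largest cost is $(\Gamma-1)M+1=V(\Gamma-1+\varepsilon)$. □

Let $V^*(\Gamma)$ be the least worst-case cost of a multistage strategy, in which $x_t$ may be any function of $d_1,\dots,d_{t-1}$ that keeps the plan feasible.

**Proposition 4.3.** *For every integer $\Gamma\ge1$, there is an instance with $V(s)=s$ on $[0,\Gamma]$ and $V^*(\Gamma)\le\Gamma-\sqrt\Gamma/4$. On this instance, every re-planning policy satisfies*

$$\frac{V(\Gamma)-W(R)}{V(\Gamma)-V^*(\Gamma)}\le\frac4{\sqrt\Gamma}.$$

*Proof.* Let $T=2\Gamma$, $P_t^{\max}=\alpha_t=1$ and $\gamma_t(x)=x/2$. Period $t$ then costs $x_t/2+d_t(1-x_t)$. The zero plan gives $V(s)\le s$. Spreading the budget uniformly, with weight $s/T\le1/2$ on each period, gives $V(s)\ge s$.

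Let $B_m$ be binomial with parameters $m$ and $1/2$, and put $v_m(k)=\mathbb E\min\{k,B_m\}$. With $m$ periods and $k$ units of budget left, produce $x=\Pr(B_{m-1}<k)$. Then

$$v_m(k)=x/2+v_{m-1}(k),\qquad v_{m-1}(k)-v_{m-1}(k-1)=1-x\quad(k\ge1).$$

By induction, the remaining cost is $v_m(k)$ in every scenario. Therefore

$$V^*(\Gamma)\le v_{2\Gamma}(\Gamma)=\Gamma-\frac\Gamma2\binom{2\Gamma}{\Gamma}4^{-\Gamma}\le\Gamma-\frac{\sqrt\Gamma}4.$$

Finally, $W(R)\ge\Gamma-1$ by Theorem 3.4. □

### 4.3. THE UNCERTAINTY SETS OF THE ORIGINAL EXPERIMENTS

The experiments of [13] use seven equally spaced loads $\ell_t+\sigma_t\Delta_t/3$, with $\sigma_t\in\{-3,\dots,3\}$, subject to

$$\sum_t|\sigma_t|\le W_{\max},\qquad|\sigma_{t+1}-\sigma_t|\le3.$$

Write $U(W_{\max})$ for the corresponding two-stage optimum, and assume $T\ge2$.

**Proposition 4.4.** *Let $\Gamma=\lfloor W_{\max}/3\rfloor\ge1$. If $W_{\max}=3\Gamma$, every re-planning policy for this set has worst-case cost at least $U(3\Gamma-3)$. Otherwise, every such policy that re-solves after period 1 has worst-case cost at least $U(3\Gamma-3)-\alpha_1\Delta_1$.*

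*Proof.* Consider a history with remaining weight $3k$ whose last level, if any, is nonnegative. Let $u_s$ be the extra cost of level $3$ over level $0$.

By convexity and monotonicity, level $\sigma_s$ adds at most $u_s\max\{\sigma_s,0\}/3$. So no continuation adds more than the sum of the $k$ largest remaining exposures. This sum is attained using only levels $0$ and $3$, which respects the constraint on consecutive levels.

Along such continuations, the residual problems are therefore those of Section 3 with one budget. In particular, $U(3k)=V(k)$. The first claim follows from Theorem 3.4.

For the second, choose $\sigma_1=W_{\max}-3\Gamma$ and apply the theorem to periods $2,\dots,T$, with $x_1$ fixed. Period 1 costs at least its nominal cost. Excluding it from the possible deviations lowers $V(\Gamma-1)$ by at most $\alpha_1\Delta_1$, and fixing $x_1$ cannot lower it further. □

## CONCLUSIONS

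For convex problems with separable recourse and one cardinality budget, exact re-solving improves the worst case by at most the value of one unit of budget, and this is sharp. For the production model with ramping constraints and disjoint budgets, the bound is one unit per budget. Optimal strategies can be worth $\sqrt\Gamma/4$ units.

These results are consistent with the small gaps reported in [13]. They show that the worst-case quality of a rolling horizon is then inherited, up to that one unit, from the initial plan. They say nothing about average costs, which re-solving may well improve.

Two questions remain open. We do not know whether the logarithmic gain of Proposition 3.5(ii) is the largest possible for a fixed number of budgets. Nor do we know the worth of re-solving a model that adapts during its first $r$ periods.

## APPENDIX: A LOGARITHMIC GAIN WITH TWO BUDGETS

We prove Proposition 3.5(ii).

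*The instance.* There are $N$ rounds of two periods each, with $N$ divisible by $8$. At the start of round $s$, a point $x_s$ is chosen in the Euclidean unit disc centered at $c=(1,1)$. The two periods then reveal the coordinates of $d_s\in\{0,1\}^2$. The round costs $(d_s-p_s)\cdot x_s$, where

$$p_s=(\tfrac12,\tfrac12)\ \text{ for odd }s,\qquad p_s=(\tfrac12,\tfrac14)\ \text{ for even }s.$$

Each coordinate has its own budget, and $\Gamma=\sum_sp_s=(N/2,3N/8)$.

*The residual problems.* Suppose that $q$ rounds remain, and that the unused budgets equal $z$ plus the sum of the remaining $p_r$, where $\|z\|_\infty\le q/4$. A constant plan $y$ has worst-case remaining cost $z\cdot y$.

Conversely, the vectors $p_r+z/q$ form a point of the convex hull of the remaining scenarios. So every plan has worst-case remaining cost at least $\sum_rz\cdot x_r/q$.

Hence the optimal remaining cost is $z\cdot c-\|z\|$. If $z\ne0$, the only optimal plan is the constant $c-z/\|z\|$. In particular,

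$$V(\Gamma_1-m,\Gamma_2-m)=-(2+\sqrt2)\,m\qquad(0\le m\le N/4). \tag{A.1}$$

*The gain in each round.* Fix any scenario, and put $e_s=p_s-d_s$ and $z_s=e_1+\dots+e_s$. Then $\|e_s\|\le1$ and $\|z_s\|_\infty\le3s/4$. The preceding formula therefore applies after each round $s\le N/4$.

The rolling horizon thus chooses $x_{s+1}=c-v_s$, where $\|v_s\|\le1$, and $v_s=z_s/\|z_s\|$ if $z_s\ne0$. The residual value, including past costs, is

$$M_s=\sum_{r\le s}e_r\cdot v_{r-1}-\|z_s\|.$$

So $M_0=0$, and the gain in round $s$ is

$$g_s:=M_{s-1}-M_s=\|z_s\|-z_s\cdot v_{s-1}\ge0.$$

Let $s<N/4$ be odd. The first coordinate of $z_s$ is half an odd integer. Hence $\|z_s\|\ge1/2$ and $\|z_{s-1}\|\le3\|z_s\|$. Let $w$ be a unit vector orthogonal to $z_s$. Since $z_{s+1}\cdot w=e_{s+1}\cdot w$ and $\|z_{s+1}\|\le s+1$,

$$g_{s+1}\ge\frac{(e_{s+1}\cdot w)^2}{2(s+1)}.$$

Since $e_s\cdot w=-\|z_{s-1}\|\,(v_{s-1}\cdot w)$,

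$$g_s=\|z_s\|(1-v_s\cdot v_{s-1})\ge\tfrac12\|z_s\|(v_{s-1}\cdot w)^2\ge\frac{(e_s\cdot w)^2}{18s}.$$

The matrix with rows $e_s$ and $e_{s+1}$ has determinant at least $1/8$ in absolute value, and squared Frobenius norm less than $2$. Its smallest squared singular value is therefore at least $1/128$. It follows that

$$g_s+g_{s+1}\ge\frac1{2304\,(s+1)}.$$

Summing over odd $s<N/4$ gives $M_{N/4}\le-\ln(N/8)/4608$ in every scenario. By Proposition 3.1(ii), the same bound holds for $W(R)$. Comparison with (A.1) completes the proof. □
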